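# What the Constraint Set Buys in Stochastic AUC Maximization: Minimax Rates for Every Norm Ball and Every Pair of Class Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\widetilde O(1/n)$ rate of Liu et al. (2018) for square-loss AUC maximization is proved for an $\ell_1$-ball constraint and hides a distribution-dependent constant. We ask which property of a constraint set governs the rate once no constant is hidden. The answer is the sequence $\rho_1\ge\rho_2\ge\cdots$, where $\rho_k$ is the radius of the largest Euclidean ball inside a $k$-dimensional orthogonal projection of the set. For every symmetric convex set, every class ratio, and arbitrary bounds on the spectral tails of the two class covariances, these radii give the minimax excess risk up to universal constants, with no logarithmic factor. A single one-pass algorithm with $O(d)$ memory attains all of these rates without knowing the radii, the spectra or the class ratio. Under a linear model, the same radii determine the minimax regret in AUC itself.

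## 1. Introduction

The AUC of a scoring function is the probability that it ranks a random positive example above a random negative one. For streaming data, a standard way to maximize it is to minimize a pairwise square loss over linear scores with weights in a convex set $K$. Ying et al. (2016) took a Euclidean ball and proved the rate $\widetilde O(1/\sqrt n)$. Liu et al. (2018) kept the Euclidean bound on the features, took an $\ell_1$ ball for the weights, and proved the rate $\widetilde O(1/n)$.

The $\ell_1$ ball enters their analysis through a quadratic growth condition. That condition holds on every polytope, with a constant that depends on the distribution. Since every convex body is close to a polytope, polyhedrality cannot be what makes a problem easier at a given sample size. Does the $\ell_1$ ball then help at all? If so, which of its properties is responsible, and how does that property interact with the data?

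The interaction is not obvious. The two classes have different sample sizes and different covariances, and their eigenvectors may sit in any position relative to $K$. We show that in the worst position these ingredients separate. Normalize the features and $K$ to have radius one. Suppose that a class has $\nu$ examples and that its covariance eigenvalues from the $k$-th onward sum to at most $\tau_k\le1$. This class contributes an error of order $k/\nu$, where $k$ solves
$$\rho_k\sqrt{\tau_k\,\nu}\asymp k .$$
The minimax risk is the sum of the two contributions. Our results are as follows.

- We prove this formula for every symmetric convex $K$ and every pair of tail sequences, with sharp dependence on the radii (Theorem 1). No regularity of $\rho_k$ or $\tau_k$ is needed. With no spectral assumption, the dimension-free rate is $n^{-2/3}$ for the $\ell_1$ ball and $n^{-1/2}$ for the Euclidean ball.
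- One streaming algorithm attains the formula in all cases at once, with high probability. It also has rate $O(1/n)$ under quadratic growth, with no $\log n$ factor (Theorem 2).
- When the class-balanced posterior is affine, we determine the minimax regret in the true AUC for bounded radii (Theorem 3). In that case only the smaller of the two spectral tails matters.

## 2. Related Work

Gao et al. (2013) computed pairwise square-loss gradients from class moments, using $O(d^2)$ memory. Ying et al. (2016) reduced the memory to $O(d)$. The fast rates of Liu et al. (2018), Natole et al. (2018) and Lei & Ying (2021) all depend on a growth or strong convexity constant. For constrained least squares, Flammarion & Bach (2017) avoid such constants. They obtain $O(d/n)$ in Mahalanobis distance under a kurtosis assumption, and note that their bound gains nothing statistically from the constraint.

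For least squares with a fixed Gaussian observation model, local entropy determines the minimax rate over a convex set (Neykov, 2023). Distribution-free rates are known under polynomial entropy growth (Rakhlin et al., 2017), and entropy is controlled by the fat-shattering dimension up to a logarithm (Mendelson & Vershynin, 2003). In particular, the exponent $2/3$ for empirical risk minimization over the $\ell_1$ ball can be derived from the entropy bound of Ball & Pajor (1990). These distribution-free bounds do not see the spectrum. Rates that do see it are known for ellipsoids (Caponnetto & De Vito, 2007; Pathak et al., 2024). We know of no earlier formula that combines an arbitrary convex set with arbitrary spectral tails, even for ordinary regression.

Several of our tools are borrowed. The algorithm is a projected, two-sample form of streaming SVRG (Frostig et al., 2015); see Jiang & Pananjady (2026) for recent instance-optimal methods of this type. Localization follows Bartlett et al. (2005). The $\rho_k$ are the classical Mityagin numbers (Pietsch, 1974), and inscribed balls are a familiar source of lower bounds. Rare examples with high leverage, which appear in our lower bound, were used against empirical risk minimization by Vaškevičius & Zhivotovskiy (2023). The passage from square loss to AUC follows Clémençon et al. (2008) and Agarwal (2014). The central new step is Lemma 2, which uses the Dvoretzky–Milman phenomenon to show that inscribed balls also give the upper bound.

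## 3. Algorithm and Main Result

### 3.1. Preliminaries and Notations

We observe $n$ i.i.d. examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ with $\|x\|\le\kappa$, where $\|\cdot\|$ is the Euclidean norm. Put
$$p_\pm=\Pr(y=\pm1)>0,\qquad \underline p=\min(p_+,p_-),\qquad n_\pm=np_\pm,\qquad m=n\underline p .$$
The class laws $P_\pm$ have means $\mu_\pm$ and covariances $\Sigma_\pm$. For independent $x_\pm\sim P_\pm$, let $z=x_+-x_-$ and $\bar z=\mathbb Ez$. Then
$$H:=\mathbb Ezz^\top=\Sigma_++\Sigma_-+\bar z\bar z^\top ,$$
and we write $\|v\|_H^2=v^\top Hv$. The letters $c,C$ denote positive universal constants.

The set $K=-K\subset\mathbb R^d$ is compact and convex, with $R=\max_{w\in K}\|w\|>0$. Put $B=\kappa R$ and $M=1+B$. The objective and the excess risk are
$$L(w)=\mathbb E(1-w^\top z)^2,\qquad \Delta(w)=L(w)-L(w_*),$$
where $w_*$ minimizes $L$ over $K$. Note that $L(w_*)\le L(0)=1$. First-order optimality and the bound $|w^\top z|\le2B$ give
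$$\|w-w_*\|_H^2\le\Delta(w)\le4M^2\qquad(w\in K).\tag{1}$$

**Radii.** With $h_K(u)=\max_{w\in K}w^\top u$, define
$$\rho_k=\max_{\dim E=k}\ \min_{u\in E,\ \|u\|=1}h_K(u)\quad(k\le d),\qquad \rho_k=0\quad(k>d).$$
This sequence is nonincreasing and $\rho_1=R$. The projection of $K$ onto a maximizing subspace $E$ contains the centered ball of radius $\rho_k$ in $E$.

**Spectra.** For a matrix $S\succeq0$ with decreasing eigenvalues $\lambda_j$, let
$$\operatorname{tail}_k(S)=\sum_{j\ge k}\lambda_j=\min_P\operatorname{tr}(PSP).\tag{2}$$
The minimum is over orthogonal projections whose kernel has dimension less than $k$. Thus $\operatorname{tail}_k$ is monotone and concave in $S$.

A *profile* is a nonincreasing sequence $\tau=(\tau_k)_{k\ge1}$ in $[0,\infty]$ with $\tau_1=\infty$. Let $\mathcal P(\tau^+,\tau^-)$ be the set of distributions with the given $\kappa$ and $p_\pm$ such that $\operatorname{tail}_k(\Sigma_\pm)\le\tau_k^\pm$ for all $k$. Eigenvectors are unrestricted, and $\tau\equiv\infty$ imposes no condition. The effective dimensions of the two classes are
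$$k_\pm=\max\{k\ge1:\ \rho_k\,\kappa_k^\pm\sqrt{n_\pm}\ge M^2k\},\qquad \kappa_k^\pm=\min\Big\{\kappa,\ M\sqrt{\tau_k^\pm}\Big\}.\tag{3}$$
Both exist as soon as $m\ge M^4/B^2$.

### 3.2. Algorithm and its Convergence

The algorithm works in stages of doubling length. Each stage first estimates the gradient at an anchor $a$ from all positive–negative pairs in a block, so every majority example in that block is used. It then corrects this gradient along a path of projected steps.

> **Algorithm 1.** Set $a_0=0$. For $s=1,2,\dots$, set $a_s=\mathrm{Stage}(a_{s-1},2^s)$. When the stream ends, return the last completed $a_s$ as $\widehat w$.
>
> **Algorithm 2.** $\mathrm{Stage}(a,N)$
> 1. Read $N$ examples. In each class, maintain the average $\widehat\mu_\pm$ of $x$ and the average $\widehat b_\pm$ of $(a^\top x)x$.
> 2. Set $\widehat g=2\big[\widehat b_++\widehat b_--(a^\top\widehat\mu_+)\widehat\mu_--(a^\top\widehat\mu_-)\widehat\mu_+-\widehat\mu_++\widehat\mu_-\big]$, or $\widehat g=0$ if a class is missing.
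> 3. Set $w_1=a$ and $\eta=1/(1024\kappa^2)$. Read $N$ further couples of examples. For the $j$-th couple with opposite labels, let $z_j$ be the positive feature vector minus the negative one, and set
> $$w_{j+1}=\Pi_K\big(w_j-\eta\,[\widehat g+2z_jz_j^\top(w_j-a)]\big).$$
> 4. Return the average $\bar w$ of the updated iterates $w_2,w_3,\dots$, or $a$ if there are none.

The memory is $O(d)$. Each example costs $O(d)$ operations and at most one Euclidean projection $\Pi_K$. The only numerical input is $\kappa$.

**Theorem 1.** *Let $m\ge M^4/B^2$. For every $K$ and all profiles $\tau^\pm$,*
$$cM^2\Big(\frac{k_+}{n_+}+\frac{k_-}{n_-}\Big)\le\inf_{\widehat w}\ \sup_{\mathcal P(\tau^+,\tau^-)}\mathbb E\,\Delta(\widehat w)\le CM^2\Big(\frac{k_+}{n_+}+\frac{k_-}{n_-}\Big).$$
*The infimum is over all $K$-valued estimators, with unlimited time and memory. Algorithm 1 attains the upper bound.*

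**Remark.** For an ellipsoid, $\rho_k$ is the $k$-th semi-axis, by the Courant–Fischer theorem. So every $K$ has the same minimax risk, up to universal constants, as the ellipsoid with semi-axes $\rho_k(K)$. This holds simultaneously for all the sample sizes, class ratios and profiles in the theorem.

**Corollary 1.** *For the $\ell_q$ ball of radius $R$ with $1\le q\le2$, we have $\rho_k=Rk^{1/2-1/q}$ for $k\le d$. If $\kappa R=1$, $m\ge16$, and $\tau_k^\pm=\kappa^2k^{1-\alpha_\pm}$ for $k\ge2$ with $\alpha_\pm\ge1$, then the minimax risk is of order*
$$\sum_\pm\frac{\min\{d,\ n_\pm^{1/(\alpha_\pm+2/q)}\}}{n_\pm}.$$

**Remark.** The choice $\alpha_\pm=1$ allows every distribution. The $\ell_1$ ball then has rate $\min\{d/m,m^{-2/3}\}$, against $\min\{d/m,m^{-1/2}\}$ for the Euclidean ball. So the $\ell_1$ ball does help, but no $\widetilde O(1/n)$ bound for it can have a constant depending only on $\kappa$, $R$ and $p_\pm$.

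The majority class also matters. Take the $\ell_1$ ball in high dimension, a rare positive class with covariance of rank at most $r\le n_+^{1/3}$, and an arbitrary negative class. Theorem 1 gives $r/n_++n_-^{-2/3}$. With only as many negatives as positives, the rate would be $n_+^{-2/3}$.

The upper bound in Theorem 1 comes from a guarantee for each individual distribution. Let $\tilde x_\pm=\pm(x_\pm-\mu_\pm)$, so that $z=\bar z+\tilde x_++\tilde x_-$. Define
$$\xi_\pm(w)=\mathbb E[1-w^\top z\mid x_\pm],\qquad S_\pm=\mathbb E\big[\xi_\pm(w_*)^2\,\tilde x_\pm\tilde x_\pm^\top\big],$$
$$\varepsilon(N,t)=\sum_\pm\min_{k\ge1}\bigg\{\frac{M^2(k+t)}{Np_\pm}+\rho_k\sqrt{\frac{\operatorname{tail}_k(S_\pm)}{Np_\pm}}\bigg\}.\tag{4}$$

**Theorem 2.** *Let $n\ge1$, $\delta\in(0,1)$ and $t=\ln(e/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies $\Delta(\widehat w)\le C\varepsilon(n,t)$. If $\operatorname{dist}(w,\arg\min_KL)^2\le\Gamma^2\Delta(w)$ for all $w\in K$, the same holds with (4) replaced by*
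$$\varepsilon(N,t)=M^2(1+\Gamma^2\kappa^2)\,\frac{t}{N\underline p}.\tag{5}$$

Finally we turn to the AUC itself, counting ties as one half. Let $\bar P=(P_++P_-)/2$ and write $dP_\pm=(1\pm\psi)\,d\bar P$. Then $(1+\psi)/2$ is the posterior under equal class weights. Let $\mathcal Q$ consist of the members of $\mathcal P(\tau^+,\tau^-)$ for which $\psi(x)=w^\top x+b$ for some $w\in K$ and $b\in\mathbb R$. Put
$$k_\circ=\max\Big\{k\ge1:\ \rho_k\sqrt{m\min\{\kappa^2,\tau_k^+,\tau_k^-\}}\ge k\Big\}.$$

**Theorem 3.** *Let $m\ge M^4/B^2$. Then*
$$c\sqrt{k_\circ/m}\le\inf_{\widehat f}\sup_{\mathcal Q}\ \mathbb E\Big[\sup_f\mathrm{AUC}(f)-\mathrm{AUC}(\widehat f)\Big]\le CM\sqrt{k_\circ/m},$$
*where $f$ and $\widehat f$ are arbitrary measurable scores. Algorithm 1 attains the upper bound.*

**Remark.** With $\kappa R=1$ and no spectral assumption, the dimension-free AUC regret is $m^{-1/3}$ for the $\ell_1$ ball and $m^{-1/4}$ for the Euclidean ball.

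## 4. Convergence Analysis

Theorem 2 reduces to a statement about one stage.

**Lemma 1.** *Fix $a\in K$, $N\ge1$ and $t\ge1$. Let $\varepsilon$ be given by (4), or by (5) under the growth condition. With probability at least $1-8e^{-t}$,*
$$\Delta(\mathrm{Stage}(a,N))\le\tfrac14\Delta(a)+C\varepsilon(N,t).$$

*Proof of Theorem 2.* Stage $s$ reads $3\cdot2^s$ examples, so the number $J$ of completed stages satisfies $2^J\ge n/12$. Put $t'=\ln(13/\delta)$. Apply Lemma 1 to stage $J-j$, conditionally on the past, with parameter $t'+j$. The failure probabilities sum to at most $\delta$. Both forms of $\varepsilon$ satisfy
$$\varepsilon(2^{J-j},t'+j)\le2^j(1+j)\,\varepsilon(2^J,t').$$
Since $\Delta(a_0)\le1$, we obtain
$$\Delta(a_J)\le4^{-J}+C\varepsilon(2^J,t')\sum_{j\ge0}2^{-j}(1+j)\le C\varepsilon(n,t).\qquad\square$$

The shape of $K$ enters the proof of Lemma 1 only through the following inequality.

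**Lemma 2.** *Let $A$ be a matrix with $d$ columns, let $V\subset K$ be nonempty, and put $r=\sup_{v\in V}\|Av\|$. For a standard Gaussian vector $g$ and every $k\ge1$,*
$$\mathbb E\sup_{v\in V}\langle g,Av\rangle\le C\sqrt k\,r+\rho_k\sqrt{2\operatorname{tail}_k(A^\top A)}.$$

**Remark.** If $AV$ has Gaussian width much larger than $\sqrt k\,r$, then its random $2k$-dimensional image is nearly round after taking the convex hull. The proof converts this round image into a ball inside a projection of $K$. There is no chaining, which is why no logarithm appears.

### 4.1. Proof of Lemma 2

Use the singular value decomposition to write $A=A_1+A_2$, where $A_1$ carries the $k-1$ largest singular values. Then $\|A_iv\|\le r$ on $V$, and $\|A_2\|_F^2=\operatorname{tail}_k(A^\top A)$. The part $A_1$ has rank less than $k$, so it contributes at most $\sqrt k\,r$. It remains to bound $\omega=\mathbb E\sup_{v\in V}\langle g,A_2v\rangle$.

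Let $G$ be a standard Gaussian matrix with $2k$ columns. We use the two-sided Chevet inequality (Vershynin, 2018, Section 11.2): for any set $Y$ in the centered ball of radius $r$,
$$\mathbb E\sup_{\|u\|=1}\Big|\sup_{y\in Y}\langle Gu,y\rangle-\mathbb E\sup_{y\in Y}\langle g,y\rangle\Big|\le C\sqrt k\,r .$$
Take $Y=A_2V$ and $X=A_2^\top G$. Since $V\subset K$,
$$\omega-C\sqrt k\,r\le\mathbb E\min_{\|u\|=1}h_K(Xu).\tag{6}$$

Let $U\subset\mathbb R^{2k}$ be spanned by eigenvectors for the $k$ smallest eigenvalues of $X^\top X$. Every unit vector $u\in U$ has $\|Xu\|\le\|X\|_F/\sqrt k$.

Some unit vector $u\in U$ also has $h_K(Xu)\le\rho_k\|Xu\|$. If $X$ is not injective on $U$, take $u$ in its kernel. Otherwise $XU$ has dimension $k$, and the claim follows from the definition of $\rho_k$.

Since $\mathbb E\|X\|_F^2=2k\|A_2\|_F^2$, the right side of (6) is at most $\sqrt2\,\rho_k\|A_2\|_F$. $\square$

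### 4.2. Proof of Lemma 1

We first transfer Lemma 2 to sample means.

**Lemma 3.** *Let $V=-V\subset2K$ be compact and nonempty. Let $\bar\phi$ be the mean of $T$ independent copies of a bounded random vector $\phi$. Suppose that $|\phi^\top v|\le b$ and $\mathbb E(\phi^\top v)^2\le\sigma^2$ for all $v\in V$. For $k,t\ge1$, with probability at least $1-e^{-t}$,*
$$Z:=\sup_{v\in V}\langle\bar\phi-\mathbb E\phi,v\rangle\le C\bigg(\sigma\sqrt{\frac{k+t}T}+b\,\frac{k+t}T+\rho_k\sqrt{\frac{\operatorname{tail}_k(\mathbb E\phi\phi^\top)}T}\bigg).$$

*Proof.* With independent random signs $\chi_i$, put
$$\mathcal R=\mathbb E\sup_{v\in V}\frac1T\sum_i\chi_i\phi_i^\top v,\qquad \widehat r^{\,2}=\sup_{v\in V}\frac1T\sum_i(\phi_i^\top v)^2 .$$
Replacing the signs by Gaussians costs a factor of at most $\sqrt{\pi/2}$. Apply Lemma 2 conditionally to $V/2$ and the matrix with rows $\phi_i^\top$. By concavity of $\operatorname{tail}_k$,
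$$\mathcal R\le C\sqrt{k/T}\ \mathbb E\widehat r+C\rho_k\sqrt{\operatorname{tail}_k(\mathbb E\phi\phi^\top)/T}.$$
Symmetrization and contraction give $\mathbb E\widehat r^{\,2}\le\sigma^2+4b\mathcal R$. Hence the first term is at most $C\sigma\sqrt{k/T}+Cbk/T+\mathcal R/2$, and $\mathcal R/2$ can be moved to the left.

Finally, $\mathbb EZ\le2\mathcal R$ by symmetrization. Bousquet's (2002) inequality gives $Z\le2\mathbb EZ+\sigma\sqrt{2t/T}+Cbt/T$ with probability at least $1-e^{-t}$. $\square$

*Proof of Lemma 1.* Write $\varepsilon=\varepsilon(N,t)$, and note that $\varepsilon\ge M^2t/(N\underline p)$. If $N\underline p<8t$, the lemma follows from (1).

Otherwise, Chernoff's bound shows that, except with probability $3e^{-t}$, line 1 sees at least $Np_\pm/2$ examples of each class and line 3 makes $T\ge N\underline p/2$ updates. Condition on labels with these properties. The features are then independent, with laws $P_\pm$. Let $\mathbf e=\widehat g-\nabla L(a)$.

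**Step 1: the anchor gradient.** We show that, except with probability $4e^{-t}$,
$$\langle\mathbf e,w_*-w\rangle\le\tfrac14\Delta(w)+\tfrac1{16}\Delta(a)+C\varepsilon\qquad\text{for all }w\in K.\tag{7}$$

The vector $\widehat g$ is the average of $2(a^\top z-1)z$ over all positive–negative pairs in the block. Put $\phi_\pm=\xi_\pm(a)\tilde x_\pm$. Let $\bar\phi_\pm$ and $\bar x_\pm$ be the block means of $\phi_\pm$ and $\tilde x_\pm$. Expanding $z=\bar z+\tilde x_++\tilde x_-$ gives
$$\frac{\mathbf e}2=-\sum_\pm(\bar\phi_\pm-\mathbb E\phi_\pm)+a^\top(\bar x_++\bar x_-)\,\bar z+(a^\top\bar x_+)\bar x_-+(a^\top\bar x_-)\bar x_+ .\tag{8}$$
By the bounded differences inequality, both $\|\bar x_\pm\|\le C\kappa\sqrt{t/(N\underline p)}$, except with probability $2e^{-t}$.

Suppose first that $\varepsilon$ is given by (4). Set
$$r^2=\varepsilon+\sqrt{\varepsilon\Delta(a)},\qquad V=\{v\in2K:\|v\|_H\le r\}.$$
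For $v\in V$ we have $|\bar z^\top v|\le r$ and $\|v\|\le2R$. So the last three terms of (8) contribute at most $C(r\sqrt\varepsilon+\varepsilon)$ to $\langle\mathbf e,v\rangle$.

For the first term, use $|\xi_\pm|\le2M$, $\|\tilde x_\pm\|\le2\kappa$ and $\Sigma_\pm\preceq H$. These show that Lemma 3 applies with $b=8M^2$ and $\sigma=2Mr$. Jensen's inequality and (1) give $\mathbb E(\xi_\pm(a)-\xi_\pm(w_*))^2\le\Delta(a)$. By (2) and the triangle inequality in $L^2$,
$$\sqrt{\operatorname{tail}_k(\mathbb E\phi_\pm\phi_\pm^\top)}\le\sqrt{\operatorname{tail}_k(S_\pm)}+2\kappa\sqrt{\Delta(a)}.$$
Apply Lemma 3 to each class with its minimizing $k$ from (4), and use $\kappa\rho_k\le B$. Except with a further probability $2e^{-t}$,
$$\sup_{v\in V}\langle\mathbf e,v\rangle\le C\big(r\sqrt\varepsilon+\varepsilon+\sqrt{\varepsilon\Delta(a)}\big)\le Cr^2 .$$
Any $v\in2K$ can be scaled down into $V$. Therefore
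$$\langle\mathbf e,v\rangle\le Cr\max\{r,\|v\|_H\}\le\tfrac14\|v\|_H^2+C'r^2 .$$
Take $v=w_*-w$. Then (1) and $C'r^2\le\frac1{16}\Delta(a)+C\varepsilon$ give (7).

Now suppose that $\varepsilon$ is given by (5). Applying bounded differences to $\bar\phi_\pm$ in (8) gives $\|\mathbf e\|\le CM\kappa\sqrt{t/(N\underline p)}$, again except with a further probability $2e^{-t}$. By (1), minimizers differ by vectors in $\ker H$. Almost surely every pair difference, and hence $\mathbf e$, is orthogonal to $\ker H$. We may therefore replace $w_*$ in (7) by the minimizer nearest to $w$. This gives
$$\langle\mathbf e,w_*-w\rangle\le\Gamma\|\mathbf e\|\sqrt{\Delta(w)}\le\tfrac14\Delta(w)+\Gamma^2\|\mathbf e\|^2,$$
which implies (7).

**Step 2: the projected steps.** Condition also on $\widehat g$. The direction used at step $j$ is
$$G_j=\nabla L(w_j)+\mathbf e+\zeta_j,\qquad\zeta_j=2(z_jz_j^\top-H)(w_j-a).$$
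Convexity and $H\preceq4\kappa^2I$ give
$$\Delta(w_{j+1})\le\langle\nabla L(w_j),w_{j+1}-w_*\rangle+4\kappa^2\|w_{j+1}-w_j\|^2 .$$
The projection inequality gives
$$2\eta\langle G_j,w_{j+1}-w_*\rangle\le\|w_j-w_*\|^2-\|w_{j+1}-w_*\|^2-\|w_{j+1}-w_j\|^2 .$$
Also $\langle\zeta_j,w_j-w_{j+1}\rangle\le\eta\|\zeta_j\|^2+\|w_{j+1}-w_j\|^2/(4\eta)$. Combining these three inequalities and summing over $j$ yields
$$\sum_{j=1}^T\Delta(w_{j+1})\le\frac{2R^2}\eta+T\langle\mathbf e,w_*-\bar w\rangle+\sum_{j=1}^TY_j,\tag{9}$$
where $Y_j=\langle\zeta_j,w_*-w_j\rangle+\eta\|\zeta_j\|^2$.

Let $Q_j=\|w_j-a\|_H^2$, and let $\mathbb E_j$ denote expectation given the past. We have $\mathbb E_j\zeta_j=0$, $\|\zeta_j\|\le16\kappa^2R$ and $\mathbb E_j\|\zeta_j\|^2\le16\kappa^2Q_j$. Consequently
$$|Y_j|\le3R\|\zeta_j\|\le48B^2,\qquad\mathbb E_jY_j\le Q_j/64,\qquad\mathbb E_jY_j^2\le144B^2Q_j .$$
Take $\lambda=1/(9216B^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E_je^{\lambda Y_j}\le e^{\lambda Q_j/32}$. By Markov's inequality, except with probability $e^{-t}$,
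$$\sum_jY_j\le\frac1{32}\sum_jQ_j+\frac t\lambda .$$
Here $Q_1=0$, and $Q_j\le2\Delta(w_j)+2\Delta(a)$ by (1). Substituting in (9) and using convexity of $\Delta$ gives
$$\tfrac{15}{16}\Delta(\bar w)\le\tfrac1{16}\Delta(a)+\langle\mathbf e,w_*-\bar w\rangle+CB^2t/T .$$
Together with (7), this yields $\frac{11}{16}\Delta(\bar w)\le\frac18\Delta(a)+C\varepsilon$, which proves the lemma. $\square$

## 5. Minimax Optimality

We use two standard facts. First, if two laws have Kullback–Leibler divergence $\mathrm{KL}$, their total variation distance is at most $\sqrt{\mathrm{KL}/2}$. In particular, when $\mathrm{KL}\le1/2$, any test between them has average error at least $1/4$. Second, random signs with means $\gamma$ and $-\gamma$ have divergence at most $3\gamma^2$ when $0\le\gamma\le1/2$.

### 5.1. Proof of Theorem 1

**Upper bound.** We have $S_\pm\preceq4M^2\Sigma_\pm$ and $\operatorname{tr}S_\pm\le4\kappa^2L(w_*)\le4\kappa^2$. Thus $\operatorname{tail}_k(S_\pm)\le4(\kappa_k^\pm)^2$. Take $k=k_\pm+1$ in (4). By the maximality in (3),
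$$\varepsilon(n,t)\le CM^2\sum_\pm\frac{k_\pm+t}{n_\pm}.$$
Integrating the tail bound of Theorem 2 proves the claim.

**Lower bound.** It suffices to prove the bound $cM^2k_+/n_+$, since exchanging the labels and negating the features gives the other term. Write $k=k_+$, $\nu=n_+$ and $\kappa_k=\kappa_k^+$. Put the negative class at the origin. The divergence between two samples is then $\nu$ times the divergence between their positive class laws.

Fix a unit vector $u_0$ with $Ru_0\in K$, and write $s=w^\top u_0$. Let $b_0=\kappa/M$ and $b_1=\kappa/2$. Given $s_0\in[R/4,R/2]$ and $\gamma\in[0,1/2]$, define a probability $\pi$ by
$$\frac\pi{1-\pi}=\frac{b_0(1-b_0s_0)}{(1-\gamma^2)\,b_1(1+b_1s_0)}.\tag{10}$$
This choice makes $s_0$ the minimizer of
$$F(s)=(1-\pi)(1-b_0s)^2+\pi(1-\gamma^2)(1+b_1s)^2 .$$
Since $b_0s_0\le1/2$ and $M/8\le1+b_1s_0\le M$, we have
$$\frac1{2M^2}\le\pi\le\frac{22}{M^2}.\tag{11}$$

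*Case $k=1$.* Take $\gamma=0$. Let $x_+=b_0u_0$ with probability $1-\pi$, and $x_+=-b_1u_0$ otherwise. The covariance has rank one, so every profile is satisfied. Moreover $L(w)=F(s)$, and therefore $\Delta(w)\ge\kappa^2(s-s_0)^2/(4M^2)$.

Compare $s_0=R/2$ with $s_0=R/2-\ell$, where $\ell=M^2/(30\kappa\sqrt\nu)\le R/30$. The logarithm of (10) is $6\kappa/M$-Lipschitz in $s_0$. The Bernoulli log-partition function has second derivative $\pi(1-\pi)\le22/M^2$ between the two parameters. So the two samples have divergence at most
$$\nu\cdot\frac{11}{M^2}\Big(\frac{6\kappa\ell}M\Big)^2\le\frac12 .$$
Under one of the two laws, any estimator has $|s-s_0|\ge\ell/2$ with probability at least $1/4$. Its risk is then at least $cM^2/\nu$.

*Case $k\ge2$.* Let $E$ attain $\rho_k$. Put $j=k-1$ and choose orthonormal $u_1,\dots,u_j\in E\cap u_0^\perp$. Write $v_i=w^\top u_i$.

Every pair $(s,v)$ with $s=R/2$ and $\|v\|\le\rho_k/4$ is realized by a point of $K$. Indeed, choose $w'\in K$ with $w'^\top u_i=4v_i$ for $1\le i\le j$. Then
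$$w'/4+\big(R/2-w'^\top u_0/4\big)u_0\in\tfrac14K+\tfrac34K=K$$
has the required coordinates.

Set
$$s_0=R/2,\qquad b_2=\kappa_k/5,\qquad\gamma=\frac M{20}\sqrt{j/\nu}.$$
By (3), $M^2j/\nu\le B/\sqrt\nu\le1$, so $\gamma\le1/20$. For $\theta\in\{\pm1\}^j$, define the positive class by
$$x_+=\begin{cases}b_0u_0&\text{with probability }1-\pi,\\ -b_1u_0+b_2\chi u_I&\text{with probability }\pi.\end{cases}$$
Here $I$ is uniform on $\{1,\dots,j\}$, and $\chi$ is a sign with conditional mean $\gamma\theta_I$.

We have $\|x_+\|\le\kappa$. The covariance has rank at most $k$, and by (11) its trace on $u_0^\perp$ is at most $\pi b_2^2\le\tau_k^+$. Since profiles are nonincreasing, (2) shows that the distribution lies in $\mathcal P(\tau^+,\tau^-)$.

Completing the square gives
$$L(w)=F(s)+\frac\pi j\sum_{i=1}^j\big(b_2v_i-\gamma\theta_i(1+b_1s)\big)^2 .$$
The unconstrained minimum is at $s=s_0$ and $v_i^*=\gamma\theta_i(1+b_1s_0)/b_2$. It is attained in $K$, because (3) gives
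$$\|v^*\|\le\frac{M^2j}{4\kappa_k\sqrt\nu}\le\frac{\rho_k}4 .$$
Use $F(s)-F(s_0)\ge\pi(1-\gamma^2)b_1^2(s-s_0)^2$ and $(x-y)^2\ge x^2/2-y^2$. These give
$$\Delta(w)\ge\pi(1-2\gamma^2)b_1^2(s-s_0)^2+\frac{\pi b_2^2}{2j}\|v-v^*\|^2\ge\frac{\pi b_2^2}{2j}\|v-v^*\|^2 .$$

Flipping one $\theta_i$ gives sample divergence at most $3\nu\pi\gamma^2/j\le66/400$. Hence, for uniformly random $\theta$, any estimator misses the sign of each $v_i^*$ with probability at least $1/4$. Its average risk is at least
$$\frac{\pi\gamma^2(1+b_1s_0)^2}8\ge c\gamma^2\ge c'\,\frac{M^2k}\nu .\qquad\square$$

### 5.2. Proof of Theorem 3

**Upper bound.** Let $D=\mathbb E_{\bar P}\psi^2$, $\beta=1/(1+D)\in[1/2,1]$ and $f_*=\beta\psi$. Since $\mathbb E_{P_\pm}\psi=\pm D$,
$$\mathbb E[1-f_*(x_+)+f_*(x_-)\mid x_\pm]=\beta\big(1\mp\psi(x_\pm)\big).$$
Both $(1-\psi)\,dP_+$ and $(1+\psi)\,dP_-$ equal $(1-\psi^2)\,d\bar P$. So the residual of $f_*$ is orthogonal to $f(x_+)-f(x_-)$ for every $f\in L^2(\bar P)$, and $f_*$ minimizes the pairwise square loss. It is affine with slope in $K$. We may take $w_*$ to be this slope, and then $\xi_\pm(w_*)=\beta(1\mp\psi)$.

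It follows that $S_\pm\preceq4\Sigma_\pm$. Since $(1\mp\psi)^2\,dP_\pm\le dP_\mp$, we also have $S_\pm\preceq\Sigma_\mp+\bar z\bar z^\top$. By (2),
$$\operatorname{tail}_{k+1}(S_\pm)\le4\min\{\kappa^2,\tau_k^+,\tau_k^-\}.$$
Taking $k=k_\circ+2$ in (4) and integrating Theorem 2 gives $\mathbb E\Delta(\widehat w)\le CM^2k_\circ/m$.

For independent $x,x'\sim\bar P$, write $\partial f=f(x)-f(x')$. By antisymmetry,
$$\mathrm{AUC}(f)=\tfrac12+\tfrac12\mathbb E[\partial\psi\,\operatorname{sign}(\partial f)].$$
Thus $\psi$ is an optimal score. The regret of $f(x)=w^\top x$ is at most
$$\mathbb E\big[|\partial\psi|\,\mathbf 1\{\partial\psi\,\partial f\le0\}\big]\le\beta^{-1}\mathbb E|\partial(f-f_*)|\le2\sqrt{2\operatorname{Var}_{\bar P}(f-f_*)}.$$
The covariance of $\bar P$ is $(\Sigma_++\Sigma_-)/2+\bar z\bar z^\top/4\preceq H/2$. By (1), the regret is therefore at most $2\sqrt{\Delta(w)}$ for $w\in K$. Jensen's inequality completes the upper bound.

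**Lower bound.** By symmetry, assume $n_+=m$. Put
$$k=k_\circ,\qquad\sigma^2=\min\{\kappa^2,\tau_k^+,\tau_k^-\},\qquad\gamma=\sqrt{k/(24m)}.$$
Since $k\le B\sqrt m\le m$, we have $\gamma\le1/2$. Let $u_1,\dots,u_k$ be an orthonormal basis of a subspace attaining $\rho_k$, and let $P_-$ be uniform on the points $\pm\sigma u_i$. For $\theta\in\{\pm1\}^k$, put $f_\theta(\pm\sigma u_i)=\pm\theta_i$ and $dP_+=(1+\gamma f_\theta)\,dP_-$.

Both covariances have rank at most $k$ and trace at most $\sigma^2$, so both profiles hold. Also
$$\psi=\frac{2\gamma f_\theta-\gamma^2}{4-\gamma^2}$$
is affine on the support. Its slope within the subspace has norm at most $\gamma\sqrt k/\sigma\le\rho_k$, so it is the projection of a point of $K$. Hence the distribution lies in $\mathcal Q$.

For any score $f$, let $r(x)=\mathbb E_{x'\sim P_-}\operatorname{sign}(f(x)-f(x'))$ and $r_i=(r(\sigma u_i)-r(-\sigma u_i))/2\in[-1,1]$. Then
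$$\mathrm{AUC}(f)=\frac12+\frac\gamma{2k}\sum_i\theta_ir_i,\qquad\mathrm{AUC}(f_\theta)=\frac12+\frac\gamma4 .$$
Flipping one $\theta_i$ gives sample divergence at most $3m\gamma^2/k=1/8$, and hence total variation at most $1/4$. For uniformly random $\theta$, every estimator therefore has $\mathbb E\theta_ir_i\le1/4$. Its average regret is at least $\gamma/8$. $\square$

### 5.3. Proof of Corollary 1

Here $h_K(u)=R\|u\|_{q'}$, where $1/q+1/q'=1$. A coordinate subspace gives $\rho_k\ge Rk^{1/2-1/q}$.

Conversely, let $\dim E=k$. An extreme point $u$ of $E\cap[-1,1]^d$ has at least $k$ coordinates of modulus one, so $\|u\|_\infty\le\|u\|/\sqrt k$. Hence
$$\|u\|_{q'}\le\|u\|_\infty^{1-2/q'}\|u\|^{2/q'}\le k^{1/2-1/q}\|u\| .$$
Up to universal constants, the condition in (3) now reads $k\le d$ and $k^{\alpha_\pm+2/q}\le n_\pm$. Theorem 1 gives the stated rate. $\square$

## 6. Conclusion

The constraint set affects the minimax risk of square-loss AUC maximization only through the inradii of its projections. Each class pairs these radii with its own spectral tail and its own sample size, and one streaming algorithm attains the resulting rate in every case. The $\ell_1$ ball helps because its radii decay as $k^{-1/2}$.

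Our results are theoretical, and the step size constant has not been tuned. The bounds of Theorem 3 differ by the factor $1+\kappa R$, which remains to be resolved. Non-symmetric constraint sets and other surrogate losses are further open directions.
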